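\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,mathtools}
\usepackage{fullpage}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lag}{\mathcal{L}}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{Balls and Bins - How Many Norms Are Needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Balls are thrown independently, according to a distribution $p$, into an arbitrary number of bins.
For large $k$, the norm $\|p\|_k$ is known to determine the waiting time for a $k$-loaded bin up to a factor $e$.
We find how far this factor falls when more norms are given.
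With $\alpha k$ further norms of integer order, $0<\alpha\le 1/2$, the best possible factor tends to $\exp\big(\sqrt{1-2\alpha}-\alpha\arcosh(1/\alpha-1)\big)$ as $k\to\infty$.
There is also a sharp threshold at order $3k/2$.
The norms of integer order up to $3k/2+4\sqrt{k\ln k}$ determine the probability of a $k$-loaded bin to within $o(1)$.
If one stops at $3k/2-4\sqrt{k\ln k}$, two distributions with identical norms can have probabilities $o(1)$ and $1-o(1)$.
\end{abstract}

\section{Introduction}
Let $\Delta_n$ be the probability simplex on $n$ bins, and let balls choose their bins independently from $p\in\Delta_n$.
Write $B_m$ for the largest load once $m$ balls have landed, and $T_k$ for the least $m$ with $B_m\ge k$.
Schulte-Geers and Waggoner \cite{SW} bound the laws of both variables through the single number
\[ \rho_{m,k}=\frac{m\|p\|_k}{k}. \]
For large $k$, their bounds place the first $k$-loaded bin between $\rho_{m,k}\approx 1/e$ and $\rho_{m,k}\approx 1$, however many bins there are.
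They also show that both ends of this range occur.

A narrower range therefore requires more information about $p$.
The natural candidates are its other norms, since $\|p\|_s^s$ is the chance that $s$ given balls share a bin.
We ask two questions:
\begin{itemize}
\item How much of the factor $e$ can be removed with a given number of norms?
\item How many norms does it take to determine $\Pr[B_m\ge k]$ itself?
\end{itemize}
For norms of integer order we answer both, asymptotically in $k$.

\subsection{Results}
Throughout, $k$ is a sufficiently large integer and $\eps\coloneqq\sqrt{(\ln k)/k}$.
Implied constants are absolute unless we say otherwise.
The number of bins is finite but unrestricted.

An \emph{order set} is a finite set $S\subset[1,\infty)$ containing $1$ and $k$.
Let $L(S)$ be the number of its elements larger than $k$.
Write $p\sim_S q$ if $p$ and $q$ lie in the same simplex and $\|p\|_s=\|q\|_s$ for all $s\in S$.
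A bound that uses only $n$ and these norms cannot tell $p$ from $q$.
So it cannot determine the expected waiting time to a factor better than
\[ R_k(S)\coloneqq\sup_{p\sim_S q}\frac{\E_p T_k}{\E_q T_k}. \]

The answer to the first question involves the function
\begin{equation}\label{eq:g}
 g(\alpha)\coloneqq\sqrt{1-2\alpha}-\alpha\arcosh\left(\tfrac1\alpha-1\right),\qquad 0<\alpha\le\tfrac12,
\end{equation}
with $g(0)=1$ and $g(\alpha)=0$ for $\alpha>1/2$.
It is continuous, and strictly decreasing on $[0,1/2]$.
The answer is attained by a corrected version of $\rho_{m,k}$.
Let $\Lag_0=1$, $\Lag_1(z)=1-z,\dots$ be the Laguerre polynomials, and for an integer $L\ge0$ put
\begin{equation}\label{eq:rho}
 K_L(z)\coloneqq\sum_{j=0}^{\lfloor L/2\rfloor}\Lag_j(z)^2,\qquad
 \rho^{(L)}_{m,k}\coloneqq\left(\sum_i\left(\frac{mp_i}{k}\right)^kK_L(k-mp_i)\right)^{1/k}.
\end{equation}
Let $m_L^*$ be the least real $m>0$ with $\rho^{(L)}_{m,k}=1$.
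It depends on $p$ only through $\|p\|_k,\dots,\|p\|_{k+L}$.
The case $L=0$ gives back $\rho_{m,k}$ and $m_0^*=k/\|p\|_k$.

\begin{thm}\label{thm:factor}
Let $0\le L\le k$ be an integer.
\begin{enumerate}
\item[(a)] For every $p$, with probability at least $1-3/k^2$,
\[ (1-O(\eps))\,e^{-g(L/k)}\,m_L^*~\le~T_k~\le~(1+O(\eps))\,m_L^* . \]
The same bounds hold for $\E T_k$.
\item[(b)] For every order set $S$ of integers with $L(S)\le L$, there are $p\sim_S q$ with
\[ \E_pT_k~\ge~(1-O(\eps))\,e^{g(L/k)}\,\E_qT_k . \]
\end{enumerate}
\end{thm}

The two parts together give the following.

\begin{cor}\label{cor:factor}
For $0\le L\le k$, the infimum of $R_k(S)$ over order sets $S$ of integers with $L(S)\le L$ is $(1+O(\eps))\,e^{g(L/k)}$.
The set $\{1,k,k+1,\dots,k+L\}$ achieves this value.
\end{cor}

The factor reaches $1$ at $L=k/2$.
Almost immediately afterwards, the norms determine the whole distribution function of $T_k$.

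\begin{thm}\label{thm:threshold}
\leavevmode
\begin{enumerate}
\item[(a)] If $\|p\|_s=\|q\|_s$ for all integers $s$ with $k\le s\le \frac{3k}2+4\sqrt{k\ln k}$, then
\[ \sup_m\big|\Pr\nolimits_p[B_m\ge k]-\Pr\nolimits_q[B_m\ge k]\big|=o(1) \]
as $k\to\infty$, uniformly in $p$ and $q$.
\item[(b)] For every order set $S$ of integers with $L(S)\le\frac k2-4\sqrt{k\ln k}$, there are $p\sim_Sq$ and $m$ such that
\[ \Pr\nolimits_p[B_m\ge k]\le\frac1k\qquad\text{and}\qquad\Pr\nolimits_q[B_m\ge k]\ge1-\frac1k . \]
\end{enumerate}
\end{thm}

Section \ref{sec:wait} shows that $T_k$ is always concentrated, so the gap in Theorem \ref{thm:factor}(b) also separates typical waiting times.
Parts (a) of both theorems are proved in Section \ref{sec:upper}, and parts (b) in Section \ref{sec:lower}.
In Section \ref{sec:gen} we show that linearly many norms are still needed when fractional orders are allowed.

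\begin{thm}\label{thm:real}
Let $S=S_k$ be an order set of arbitrary real orders.
\begin{enumerate}
\item[(a)] If $L(S)=o(k)$, then $R_k(S)\to e$ as $k\to\infty$.
\item[(b)] If $L(S)\le k/4$, then $R_k(S)\ge1+c$ for an absolute constant $c>0$, and the conclusion of Theorem \ref{thm:threshold}(b) holds.
\end{enumerate}
\end{thm}

\paragraph{Remarks.}
Some values of the optimal factor in Corollary \ref{cor:factor} are:
\[
\begin{array}{c|ccccccc}
L/k&0&0.05&0.1&0.2&0.3&0.4&0.5\\\hline
e^{g(L/k)}&2.718&2.153&1.833&1.436&1.203&1.064&1
\end{array}
\]
Orders below $k$ are not counted in $L(S)$, and in the worst case they contribute nothing in the limit.
In particular, the one norm used in \cite{SW} is asymptotically as good as all the norms of orders $1,2,\dots,k+o(k)$ together.

A constant-factor gap requires $e^{\Omega(k)}$ bins.
Section \ref{sec:gen} shows that, for integer orders and $L\le\alpha k$ with $\alpha<1/2$ fixed, $e^{O(k)}$ bins suffice for any fixed factor below $e^{g(\alpha)}$.
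So the obstruction is present in the familiar regime where the maximum load has order $\ln n$.

We give no rate in Theorem \ref{thm:threshold}(a).
For real orders we do not determine the sharp number of norms above $k$; our results put it between $k/4$ and $(1/2+o(1))k$.

\subsection{Related work}
The closest work is \cite{SW}.
Its Proposition 3 gives the best constants in
\[ (k!)^{1/k}\,\Gamma(1+1/k)\le\|p\|_k\,\E T_k\le k, \]
which settles the case $S=\{1,k\}$.
The same bounds were recently used for exact sampling by Yan et al.\ \cite{Yan}.
Wiener \cite{Wiener} had earlier treated $k=2$ in terms of $\|p\|_2$.
For fixed $k$, the limit laws of $T_k$ are due to Camarri and Pitman \cite{CP} and Camarri \cite{Camarri}.
The Poisson embedding that we use is standard; see Holst \cite{Holst}.
We know of no earlier determination of what a growing number of norms says about $T_k$ as $k\to\infty$.

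Distributions with matching moments, and their duality with polynomial approximation, are a standard source of lower bounds in property estimation.
Examples are Raskhodnikova et al.\ \cite{RRSS} and Wu and Yang \cite{WY}, and we borrow this idea.
Gates \cite{Gates} shows that finitely many collision probabilities do not determine Shannon entropy.
In our problem the approximation is relative to a weight that varies exponentially in $k$.

The constant $1/2$ comes from a classical phenomenon: for a polynomial $P$ of degree $L$, the function $e^{-z}P(z)$ on $[0,\infty)$ is governed by its values on $[0,2L]$.
This goes back to Saff and Varga \cite{SV}; see also Mhaskar and Saff \cite{MS} and Totik \cite{Totik}.
Lemmas \ref{lem:kernel}, \ref{lem:exp} and \ref{lem:extrap} are estimates of the kind found in that theory.
Lemma \ref{lem:compare} is a form of the comparison theorem for M\"untz systems \cite[Chapter 3]{BE}.
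We prove each in the form we need.
To obtain whole numbers of bins with exactly equal norms, we use a theorem of Stromquist and Woodall \cite{StW}.

\section{Locating the waiting time}\label{sec:wait}
Define $\psi(x)=(xe^{1-x})^k$ for $0\le x\le1$, and $\psi(x)=1$ for $x>1$.
This function is continuous, and strictly increasing on $[0,1]$.
For $s,x\in[0,1]$,
\begin{equation}\label{eq:psi}
 x^k\le\psi(x)\le(ex)^k,\qquad \psi(1-x)\le e^{-kx^2/2},\qquad \psi(sx)=\psi(s)\psi(x)e^{-k(1-s)(1-x)}.
\end{equation}
Put $\Psi(t)=\sum_i\psi(tp_i/k)$, and let $\theta=\theta(p)$ be the least $t$ with $\Psi(t)=1$.
Then $\theta p_i\le k$ for all $i$.
By \eqref{eq:psi}, we have $k/e\le\theta\le k/\|p\|_k$ and
\begin{equation}\label{eq:sub}
 \Psi(st)\le\psi(s)\Psi(t)\qquad\text{whenever $0\le s\le1$ and $t\|p\|_\infty\le k$.}
\end{equation}

Let $\tau$ be the time of the first $k$-loaded bin when balls arrive as a Poisson process of rate one.
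Thus $\Pr[\tau>t]=\prod_i\Pr[\Poi(tp_i)<k]$.

\begin{fact}\label{fact:tails}
For real $t>0$ and integer $m\ge1$,
\[ \Pr[T_k\le t]\le\Psi(t),\qquad \Pr[T_k>m]\le2\Pr[\tau>m]\le2\exp\left(-\frac{\Psi(m)}{e\sqrt k}\right). \]
\end{fact}
\begin{proof}
The first inequality is the Chernoff bound summed over the bins.
The second holds because $\Pr[\Poi(m)\le m]\ge1/2$.
For the third, $k!\le e\sqrt k\,(k/e)^k$ gives
\begin{equation}\label{eq:poi}
 \Pr[\Poi(kx)\ge k]\ge\frac{\psi(x)}{e\sqrt k}
\end{equation}
for $x\le1$, and monotonicity extends this to $x>1$.
\end{proof}

\begin{lemma}\label{lem:theta}
For every $p$:
\begin{enumerate}
\item[(a)] $T_k=(1+O(\eps))\theta$ with probability at least $1-3/k^2$, and $\E T_k=(1+O(\eps))\theta$.
\item[(b)] If $\Psi(t)\ge k^{-2}$, then $\theta\le t/(1-2\eps)$.
\item[(c)] If $t\|p\|_\infty\le k$ and $\Psi(t)\le k^4$, then $\theta\ge(1-3\eps)t$.
\end{enumerate}
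\end{lemma}
\begin{proof}
Let $s=1-2\eps$.
By \eqref{eq:psi}, $\psi(s)\le k^{-2}$ and $\psi(1-3\eps)\le k^{-9/2}$.
Parts (b) and (c) follow from \eqref{eq:sub}, applied at $\theta$ and at $t$ respectively.

For (a), first $\Pr[T_k\le s\theta]\le\Psi(s\theta)\le k^{-2}$.
Next let $m=\lceil\theta/s^2\rceil$.
If $\theta p_i\ge sk$ for some $i$, then
\[ \Pr[\tau>m]\le\Pr[\Poi(k/s)<k]\le e^{-k(1-s)^2/(2s)}\le k^{-2}. \]
Otherwise \eqref{eq:sub} applies at $\theta/s$ and gives $\Psi(m)\ge\Psi(\theta/s)\ge k^2$.
In both cases Fact \ref{fact:tails} yields $\Pr[T_k>m]\le2k^{-2}$.
Splitting the balls into blocks of $m$ shows that $\Pr[T_k>jm]\le(2k^{-2})^j$, so $\E T_k\le m/(1-2k^{-2})$.
Finally, $m=(1+O(\eps))\theta$ because $\theta\ge k/e$.
\end{proof}

\section{Upper bound}\label{sec:upper}
We first locate $T_k$ using $L$ additional norms, and then turn to its distribution function.

\subsection{The corrected statistic}
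Let $h(a)=\arcosh(1/a-1)=2\artanh\sqrt{1-2a}$ for $0<a\le1/2$, and $h(a)=0$ for $a>1/2$.
This function is nonincreasing.
Differentiating \eqref{eq:g} gives $g'=-h$, so
\begin{equation}\label{eq:h}
 \int_0^\alpha h(a)\,da=1-g(\alpha)\quad(\alpha\ge0),\qquad g(\alpha)\ge\tfrac23(1-2\alpha)^{3/2}\quad(0\le\alpha\le\tfrac12).
\end{equation}

\begin{lemma}\label{lem:kernel}
For $0\le L\le k$ and $0\le z\le k$, we have $(ek)^{-2}e^{(1-g(L/k))z}\le K_L(z)\le ke^z$.
\end{lemma}
\begin{proof}
The right inequality follows from $|\Lag_j(z)|\le e^{z/2}$ for $z\ge0$ \cite[(7.21.3)]{Szego}.
The left one is clear for $z<4$, as $K_L\ge1$.
Let $z\ge4$ and $a_j=(-1)^j\Lag_j(z)$.
The Laguerre recurrence reads
\[ a_0=1,\qquad a_1=z-1,\qquad ja_j=(z-2j+1)a_{j-1}-(j-1)a_{j-2}. \]
For $1\le j\le z/4$ put $r_j=e^{h(2j/z)}$.
These numbers decrease in $j$ and satisfy $r_j+1/r_j=z/j-2$.
We claim that $a_j/a_{j-1}\ge r_j$ in this range.
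This holds for $j=1$, and by induction
\[ \frac{a_j}{a_{j-1}}\ge\frac zj-2-\frac1{r_{j-1}}\ge\frac zj-2-\frac1{r_j}=r_j . \]
Take $J=\min\{\lfloor L/2\rfloor,\lfloor z/4\rfloor\}$.
The function $u\mapsto h(2u/z)$ vanishes for $u\ge z/4$ and is at most $\ln(z/u)$ for $u\le1$.
Hence
\[ \ln a_J\ge\int_1^{J+1}h(2u/z)\,du\ge\int_0^{L/2}h(2u/z)\,du-\ln(ez)=\frac z2\big(1-g(L/z)\big)-\ln(ez). \]
Now use $K_L(z)\ge a_J^2$ and $g(L/z)\le g(L/k)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:factor}(a)]
Since $K_L\ge1$ on the real line, $m_L^*$ exists and the numbers $x_i=m_L^*p_i/k$ lie in $[0,1]$.
They satisfy $\sum_ix_i^kK_L(k(1-x_i))=1$.
The right inequality of Lemma \ref{lem:kernel} gives $\Psi(m_L^*)\ge1/k$.

Write $\gamma=g(L/k)$.
As $e^{-\gamma}\ge1-\gamma$, the left inequality gives
\[ \psi(e^{-\gamma}x_i)\le x_i^ke^{k(1-\gamma)(1-x_i)}\le(ek)^2x_i^kK_L(k(1-x_i)). \]
So $\Psi(e^{-\gamma}m_L^*)\le(ek)^2$.
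By Lemma \ref{lem:theta}(b) and (c), $(1-3\eps)e^{-\gamma}m_L^*\le\theta\le m_L^*/(1-2\eps)$.
Lemma \ref{lem:theta}(a) finishes the proof.
\end{proof}

\subsection{The distribution function}
Factors polynomial in $k$ can no longer be ignored.
We replace Lemma \ref{lem:kernel} by an approximation with small relative error.

\begin{lemma}\label{lem:exp}
Let $J\ge1$ and $N\ge4$ be integers, and let $\delta=N/(8J)$.
There is a real polynomial $Q$ of degree less than $J+N$ such that
\[ |e^{-z}Q(z)-1|\le\delta^{-1}(1+\delta)^{1-N/2}\qquad\text{for }0\le z\le2J. \]
\end{lemma}
\begin{proof}
Consider
\[ F(\omega)=\frac{e^{-z\omega}(1+\omega)^J}{\omega\,(1-\omega)^{J+N}}. \]
Its residue at $0$ is $1$.
Its residue at $1$ has the form $-e^{-z}Q(z)$, with $Q$ a real polynomial of degree less than $J+N$.
Since $z\ge0$, we may close the line $\operatorname{Re}\omega=-\delta$ to the right, and so
\[ |1-e^{-z}Q(z)|\le\frac1{2\pi}\int_{-\infty}^\infty|F(-\delta+iv)|\,dv . \]
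On this line put $A=|1-\omega|^2=(1+\delta)^2+v^2$, so that $|1+\omega|^2=A-4\delta$.
Using $z\le2J$ and $1-1/A\le\ln A$,
\[ |F(\omega)|\le\delta^{-1}e^{2J\delta}(1-4\delta/A)^{J/2}A^{-N/2}\le\delta^{-1}e^{2J\delta(1-1/A)}A^{-N/2}\le\delta^{-1}A^{-N/4}. \]
For $N\ge4$ the integral of $A^{-N/4}$ is at most $\pi(1+\delta)^{1-N/2}$.
\end{proof}

\begin{lemma}\label{lem:poisson}
Under the hypothesis of Theorem \ref{thm:threshold}(a), $\sup_t|\Pr_p[\tau>t]-\Pr_q[\tau>t]|=o(1)$, uniformly in $p$ and $q$.
\end{lemma}
\begin{proof}
Let $G(\lambda)=\Pr[\Poi(\lambda)<k]$ and $\varphi=-\ln G$.
Then
\[ \Pr\nolimits_p[\tau>t]=\exp\Big(-\sum_i\varphi(tp_i)\Big),\qquad \varphi(\lambda)=\int_0^\lambda\frac{u^{k-1}e^{-u}}{(k-1)!\,G(u)}\,du . \]
Fix $A>0$; constants in this proof may depend on $A$.
If $\sum_i\varphi(tp_i)$ and $\sum_i\varphi(tq_i)$ both exceed $A$, the two probabilities differ by at most $e^{-A}$.
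So, by symmetry, assume $\sum_i\varphi(tp_i)\le A$.

By the central limit theorem, every $tp_i$ is at most $\Lambda_0=k+c\sqrt k$, for some $c=c(A)>0$.
On $[0,\Lambda_0]$, \eqref{eq:psi} and \eqref{eq:poi} give $\varphi(\lambda)\ge(\lambda/\Lambda_0)^k/(e\sqrt k)$.
Therefore
\[ \sum_i(tq_i)^k=\sum_i(tp_i)^k\le eA\sqrt k\,\Lambda_0^k. \]
It follows that all $tp_i$ and $tq_i$ lie in $[0,\Lambda]$, where $\Lambda=k+(c+1)\sqrt k$.

On this interval $G$ is bounded below by a positive constant, and $|G'|=O(k^{-1/2})$.
Jackson's theorem approximates an $M$-Lipschitz function on $[0,\Lambda]$ to within $O(M\Lambda/d)$ by a polynomial of degree $d$.
So there is a polynomial $U$ of degree at most $\frac12\sqrt{k\ln k}$ with $|U-1/G|=O((\ln k)^{-1/2})$ on $[0,\Lambda]$.
As $1/G\ge1$, this is also a relative error.

Next take $Q$ from Lemma \ref{lem:exp}, with $J=\lceil\Lambda/2\rceil$ and $N=\lceil3\sqrt{k\ln k}\rceil$.
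The error there is at most $k^{1/2-9/8+o(1)}=o(1)$.
Hence the polynomial
\[ f(\lambda)=\int_0^\lambda\frac{u^{k-1}}{(k-1)!}\,e^{-\Lambda}Q(\Lambda-u)\,U(u)\,du \]
equals $(1+o(1))\varphi(\lambda)$ uniformly on $[0,\Lambda]$.
Its monomials have degrees between $k$ and $\frac{3k}2+\frac72\sqrt{k\ln k}+O(\sqrt k)$.
By hypothesis, $\sum_if(tp_i)=\sum_if(tq_i)$.
Thus $\sum_i\varphi(tq_i)=\sum_i\varphi(tp_i)+o(1)$.
Since $A$ was arbitrary, the lemma follows.
\end{proof}

When $m=O(k)$, the fluctuations of the Poisson clock are comparable to those of $T_k$.
We will remove them by deconvolution, for which we need the following smoothness bound.

\begin{lemma}\label{lem:smooth}
If $\|p\|_\infty\le3/4$, then $\Pr[T_k=m]=O(m^{-1/2})$ for all $m\ge1$.
\end{lemma}
\begin{proof}
Assume $m\ge k$ and discard bins of probability zero.
Let $N_i$ be the load of bin $i$ after $m$ balls.
Put $\lambda_i=mp_i$, $\pi_i(j)=\Pr[N_i=j]$ and $u_i=\Pr[N_i\ge k]$.
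Let $c_i(j)$ be the probability, given $N_i=j$, that all other loads are below $k$.
It is nondecreasing in $j$.
The events that bin $i$ is the only bin with load at least $k$ are disjoint, so $\sum_iu_ic_i(k)\le1$.
By exchangeability of the balls,
\[ \Pr[T_k=m]=\frac km\sum_i\pi_i(k)c_i(k). \]

We claim that $|\pi_i(j)-\pi_i(j+1)|=O(\lambda_i/k^2)$ for $j\ge k$.
If $\lambda_i\le k/4$, both terms are at most $(e\lambda_i/k)^k\le(e\lambda_i/k)(e/4)^{k-1}$.
If $\lambda_i>k/4$, use $|\E e^{\mathrm i\xi N_i}|\le e^{-\lambda_i\xi^2/(2\pi^2)}$ for $|\xi|\le\pi$, which holds because $p_i\le3/4$.
Fourier inversion then bounds the difference by $\int|\xi|e^{-\lambda_i\xi^2/(2\pi^2)}d\xi=O(1/\lambda_i)=O(\lambda_i/k^2)$.

The claim gives $\pi_i(k)^2=\sum_{j\ge k}\big(\pi_i(j)^2-\pi_i(j+1)^2\big)=O(\lambda_iu_i/k^2)$.
By Cauchy--Schwarz,
\[ \sum_i\pi_i(k)c_i(k)\le O(1/k)\Big(\sum_i\lambda_i\Big)^{1/2}\Big(\sum_iu_ic_i(k)^2\Big)^{1/2}=O(\sqrt m/k).\qedhere \]
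\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}(a)]
For integers $j$ let $d(j)=\Pr_p[T_k>j]-\Pr_q[T_k>j]$.
If the statement fails, there are $\eta>0$ and a sequence of instances $(k,p,q,m)$ with $k\to\infty$ and $|d(m)|\ge\eta$.
Necessarily $m\ge k$.
Label the bins so that $p_1$ and $q_1$ are the largest entries.

Suppose that $p_1>3/4$ along a subsequence.
Then $q_1^{k-1}\ge\|q\|_k^k\ge(3/4)^k$, so $q_1\ge2/3$.
Equality of the $k$-norms gives $|p_1^k-q_1^k|\le3^{-k}$, and hence $|p_1-q_1|\le2^{-k}$.
We can therefore couple the first $2k-1$ throws so that, with probability $1-o(1)$, the same balls enter bin $1$ in both processes.
With probability $1-o(1)$ there are at least $k$ such balls, and then the two waiting times coincide.
This contradicts $|d(m)|\ge\eta$.
The case $q_1>3/4$ is symmetric.

So we may apply Lemma \ref{lem:smooth} to both $p$ and $q$.
Put $D_k(v)=d(\lfloor m+v\sqrt m\rfloor)$.
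On bounded sets, $|D_k(v)-D_k(v')|\le O(|v-v'|)+o(1)$.
A subsequence therefore converges locally uniformly to a bounded continuous function $D$ with $|D(0)|\ge\eta$.

Fix $v$, and let $Y\sim\Poi(m+v\sqrt m)$.
Lemma \ref{lem:poisson} says that $\E\, d(Y)\to0$.
Also $(Y-m)/\sqrt m$ converges in law to $v+Z$, with $Z$ standard normal.
Hence $\E D(v+Z)=0$ for every $v$.
The Fourier transform of the Gaussian is smooth and has no zeros, so the distributional Fourier transform of $D$ vanishes.
Thus $D=0$, a contradiction.
\end{proof}

\section{Lower bound}\label{sec:lower}
The distribution $q$ will contain many light bins of equal size, enough to produce a $k$-loaded bin early.
We imitate their power sums by a signed combination of heavier bins that is much less likely to produce one.
The positive part of the combination goes into $p$, and the negative part into $q$.

\begin{definition}
Let $S$ be an order set with $L=L(S)\le k$, and let $\gamma\ge0$ and $1/2\le b\le1$.
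We say that $S$ has \emph{gap $\gamma$ below $b$} if there are $y,x_0,\dots,x_L\in(0,b]$ and reals $w_0,\dots,w_L$ with
\begin{equation}\label{eq:gap}
 \sum_iw_ix_i^s=y^s\quad\text{for all $s\in S$ with $s\ge k$},\qquad\text{and}\qquad\sum_i|w_i|\psi(x_i)\le e^{-k\gamma}\psi(y).
\end{equation}
\end{definition}

The two steps of the argument are as follows.

\begin{prop}\label{prop:realize}
Suppose that $S$ has gap $\gamma$ below $b$.
\begin{enumerate}
\item[(a)] There are $p\sim_Sq$ with $\E_pT_k\ge(1-O(\eps))e^\gamma\,\E_qT_k$.
\item[(b)] If $b\le1-3\eps$ and $k\gamma\ge3\ln k$, there are $p\sim_Sq$ and $m$ with $\Pr_p[B_m\ge k]\le1/k$ and $\Pr_q[B_m\ge k]\ge1-1/k$.
\end{enumerate}
\end{prop}

\begin{prop}\label{prop:gap}
Let $1/2\le b\le1$, and let $S$ be an order set of integers with $L=L(S)<bk/2$.
Then $S$ has gap $\gamma$ below $b$ whenever $0\le\gamma<b\,g\big(L/(bk)\big)$.
\end{prop}

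\begin{proof}[Proof of Theorems \ref{thm:factor}(b) and \ref{thm:threshold}(b)]
The first is trivial if $L\ge k/2$.
Otherwise, take $b=1$ and $\gamma=(1-1/k)\,g(L/k)$, and use that $g$ is nonincreasing.

For the second, take $b=1-3\eps$ and $L=L(S)$.
Then $bk-2L\ge5\sqrt{k\ln k}$, so by \eqref{eq:h},
\[ kb\,g\big(L/(bk)\big)\ge\tfrac23\,(bk-2L)^{3/2}k^{-1/2}>3\ln k . \]
Apply the two propositions with $\gamma=3(\ln k)/k$.
\end{proof}

We will use Descartes' rule of signs for real exponents.
It says that a nonzero real combination of powers $x^s$ has at most as many positive zeros, with multiplicity, as there are sign changes in its coefficients.
In particular, a square matrix $(x_i^{s_j})$ with distinct positive $x_i$ and distinct $s_j$ is invertible.

\subsection{From signed weights to bins}
\begin{fact}[Stromquist and Woodall \cite{StW}]\label{fact:sw}
Given $r$ nonatomic probability measures on $[0,1]$ and $\vartheta\in[0,1]$, some union of at most $r$ intervals has measure $\vartheta$ under each of them.
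\end{fact}

\begin{lemma}\label{lem:round}
Let $S'$ be a set of $r$ positive reals, let $x\in[0,1]$, and let $w$ be real.
There are lists $A^+$ and $A^-$ of numbers in $[0,x]$, each of length at most $|w|+r$, such that
\[ \sum_{a\in A^+}a^s-\sum_{a\in A^-}a^s=wx^s\qquad\text{for all }s\in S'. \]
\end{lemma}
\begin{proof}
By symmetry assume $w\ge0$.
Apply Fact \ref{fact:sw} to the measures $d(u^s)$, $s\in S'$, with $\vartheta=w-\lfloor w\rfloor$.
It gives at most $r$ intervals $[u_j,v_j]$ with $\sum_j(v_j^s-u_j^s)=\vartheta$ for each $s\in S'$.
Let $A^+$ consist of $\lfloor w\rfloor$ copies of $x$ and the numbers $xv_j$.
Let $A^-$ consist of the numbers $xu_j$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:realize}]
Let $W$ be a positive integer, chosen below.
We build two lists $X$ and $Y$ of numbers in $[0,b]$ in three steps.

\emph{Orders at least $k$.}
Start with $X$ empty and with $W$ copies of $y$ in $Y$.
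Apply Lemma \ref{lem:round} to each pair $(x_i,Ww_i)$ and the $L+1$ orders $s\ge k$, adding $A^+$ to $X$ and $A^-$ to $Y$.
By \eqref{eq:gap}, the difference $d_s=\sum_{a\in Y}a^s-\sum_{a\in X}a^s$ now vanishes for these orders.
Moreover, $\sum_{a\in X}\psi(a)\le We^{-k\gamma}\psi(y)+(L+1)^2\psi(b)$.

\emph{Orders below $k$.}
Fix $|S|$ distinct points $\xi_j\in(0,1]$.
For small $\delta>0$, solve
\[ \sum_jv_j(\delta\xi_j)^s=d_s\qquad(s\in S). \]
With everything but $\delta$ held fixed, $v_j=O(\delta^{-s_*})$, where $s_*$ is the largest order in $S$ below $k$.
Apply Lemma \ref{lem:round} to each pair $(\delta\xi_j,v_j)$ and all of $S$, again adding $A^+$ to $X$ and $A^-$ to $Y$.
The power sums of $X$ and $Y$ now agree for every $s\in S$.
The sum of $\psi$ over $X$ has grown by at most
\begin{equation}\label{eq:dust}
 (e\delta)^k\Big(\sum_j|v_j|+|S|^2\Big).
\end{equation}
This tends to $0$ with $\delta$, since $s_*<k$.
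Choose $\delta\le b$ so that it is at most $\psi(b)$.

\emph{Normalization.}
The lists have equal sums because $1\in S$.
Add one common entry from $[0,1/k)$ to both, so that $m=k\sum_{a\in X}a$ is an integer.
Pad them with zeros to equal length, and put $p=kX/m$ and $q=kY/m$.
Then $p\sim_Sq$ and $m\|p\|_\infty\le k$, and
\[ \Psi_p(m)\le We^{-k\gamma}\psi(y)+2k^2\psi(b),\qquad \Psi_q(t)\ge W\psi(ty/m)\quad(t>0). \]

For (a), take $W=\lceil e^{k\gamma}/\psi(y)\rceil$.
Then $\Psi_p(m)\le2+2k^2$, so $\theta(p)\ge(1-3\eps)m$ by Lemma \ref{lem:theta}(c).
Since $\psi(e^{-\gamma}y)\ge e^{-k\gamma}\psi(y)$, we also have $\theta(q)\le e^{-\gamma}m$.
Now apply Lemma \ref{lem:theta}(a).

For (b), take $W=\lceil k/\psi(y)\rceil$.
Then $\Psi_p(m)\le2k^{-2}+2k^{-5/2}$ and $\Psi_q(m)\ge k$.
Now apply Fact \ref{fact:tails}.
\end{proof}

\subsection{Finding the weights}
Fix $0<y<x_0<\dots<x_L\le1$.
For real exponents $\sigma=(\sigma_0<\dots<\sigma_L)$, let $f_i^\sigma$ be the combination of the powers $x^{\sigma_j}$ that equals $1$ at $x_i$ and $0$ at the other nodes.
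Suppose that the $\sigma_j$ are the numbers $s-k$, for $s\in S$ with $s\ge k$.
Then the weights $w_i=(y/x_i)^kf_i^\sigma(y)$ satisfy the equations in \eqref{eq:gap}, and
\begin{equation}\label{eq:cost}
 \sum_i|w_i|\psi(x_i)=\psi(y)\,e^{ky}\sum_i|f_i^\sigma(y)|\,e^{-kx_i}.
\end{equation}
The next lemma is the reason that consecutive orders are the best choice among integers.

\begin{lemma}\label{lem:compare}
If $\sigma'$ and $\sigma$ are increasing and $\sigma_j'\le\sigma_j$ for all $j$, then $|f_i^\sigma(y)|\le|f_i^{\sigma'}(y)|$ for all $i$.
\end{lemma}
\begin{proof}
Lowering the exponents one at a time, starting with the smallest, keeps them increasing.
So we may assume that $\sigma'$ and $\sigma$ differ in a single position $j$.
Let $u=f_i^{\sigma'}$ and $v=f_i^\sigma$.
Each has $L+1$ terms and $L$ prescribed zeros.
By Descartes' rule their coefficients are nonzero and alternate in sign, the prescribed zeros are simple, and there are no other positive zeros.
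So $u$ and $v$ have sign $(-1)^i$ on $(0,x_0)$, and the coefficient of $x^{\sigma'_j}$ in $u$ has sign $(-1)^{i+j}$.

The difference $u-v$ has $L+2$ terms and vanishes at all $L+1$ nodes.
Its coefficients therefore alternate too, and it has no zero in $(0,x_0)$.
Its coefficient of $x^{\sigma_j'}$ is that of $u$, and exactly $j$ of its exponents are smaller than $\sigma_j'$.
Hence its lowest coefficient has sign $(-1)^i$.
It follows that $(-1)^iu(y)>(-1)^iv(y)>0$.
\end{proof}

It remains to choose good nodes for ordinary polynomials.
We use a standard form of duality.

\begin{fact}\label{fact:dual}
Consider an $r$-dimensional space of real continuous functions on a compact interval, with the supremum norm.
Every linear functional of norm $M$ on it can be written as $f\mapsto\sum_{i=1}^rv_if(u_i)$, with distinct points $u_i$ and $\sum_i|v_i|\le M$.
\end{fact}
\begin{proof}
The dual unit ball is the convex hull of the point evaluations and their negatives.
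By Carath\'eodory's theorem in a supporting hyperplane, each boundary point is a convex combination of at most $r$ of them.
Merge repeated points, and add points of weight zero if needed.
\end{proof}

\begin{lemma}\label{lem:extrap}
Let $V$ be a real function on $I=[c-\beta,c+\beta]$, where $\beta>0$.
Suppose that $V(c-\beta\cos\vartheta)=\sum_{j\ge0}\nu_j\cos j\vartheta$ with $\sum_j|\nu_j|<\infty$, and put $H(\omega)=\sum_j\nu_j\omega^j$.
Let $0<r<1$ and $u_*=c-\frac\beta2(r+1/r)$.
Then there are nodes $u_0<\dots<u_L$ in $I$ whose Lagrange basis polynomials $\ell_i$ satisfy
\[ \sum_i|\ell_i(u_*)|\,e^{-kV(u_i)}\le r^{-L}e^{-kH(r)}. \]
\end{lemma}
\begin{proof}
Let $P$ be a polynomial of degree at most $L$ with $|P|\le e^{-kV}$ on $I$.
The function
\[ \omega^L\,P\big(c-\tfrac\beta2(\omega+1/\omega)\big)\,e^{kH(\omega)} \]
is analytic in the unit disc and continuous on its closure.
On the circle it has modulus at most $1$.
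The maximum principle at $\omega=r$ gives $|P(u_*)|\le r^{-L}e^{-kH(r)}$.
Apply Fact \ref{fact:dual} to the functional $e^{kV}P\mapsto P(u_*)$.
Taking $P=\ell_i$ shows that its weights are $\ell_i(u_*)e^{-kV(u_i)}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gap}]
Put $\beta=L/k$ and $\alpha=\beta/b<1/2$.
We claim that there are nodes $x_0<\dots<x_L$ in $[b-2\beta,b]$ with
\begin{equation}\label{eq:nodes}
 \sum_i|\ell_i(0)|\,e^{-kx_i}\le e^{-kb\,g(\alpha)}.
\end{equation}
If $L=0$, take $x_0=b$.
Otherwise use Lemma \ref{lem:extrap} with $V(x)=x$, $c=b-\beta$ and $r=e^{-h(\alpha)}$.
Here $H(\omega)=b-\beta-\beta\omega$ and $\alpha=2r/(1+r)^2$.
So $u_*=0$, and $1-\alpha(1+r)=(1-r)/(1+r)=\sqrt{1-2\alpha}$.
Therefore
\[ kH(r)+L\ln r=kb\big(1-\alpha(1+r)-\alpha h(\alpha)\big)=kb\,g(\alpha), \]
which proves \eqref{eq:nodes}.

Because $S$ consists of integers, $\sigma_j\ge j$.
For $0<y<b-2\beta$, Lemma \ref{lem:compare} gives $|f_i^\sigma(y)|\le|\ell_i(y)|$.
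Also $|\ell_i(y)|\le|\ell_i(0)|$, since all zeros of $\ell_i$ exceed $y$.
By \eqref{eq:cost} and \eqref{eq:nodes}, condition \eqref{eq:gap} holds as soon as $y\le b\,g(\alpha)-\gamma$.
\end{proof}

\section{Generalizations}\label{sec:gen}
We now extend the lower bound to real orders, and then to a restricted number of bins.

\paragraph{(1) Norms of real order.}
Proposition \ref{prop:realize} did not require integer orders.
Real exponents can be arbitrarily close together, so we compare with polynomials in $\ln x$.

\begin{proof}[Proof of Theorem \ref{thm:real}]
Let $L=L(S)$.
For small $\eta>0$, Lemma \ref{lem:compare} applies with $\sigma_j'=j\eta$.
Letting $\eta\to0$,
\[ |f_i^\sigma(y)|\le\lim_{\eta\to0}\prod_{l\ne i}\left|\frac{y^\eta-x_l^\eta}{x_i^\eta-x_l^\eta}\right|=\prod_{l\ne i}\left|\frac{\ln y-\ln x_l}{\ln x_i-\ln x_l}\right| . \]
Use Lemma \ref{lem:extrap} with $V(u)=e^u$ and $c=\ln b-\beta$.
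Take $x_i=e^{u_i}$ and $y=y(r)=e^{u_*}=b\,e^{-\beta-\beta(r+1/r)/2}$.
By \eqref{eq:cost}, $S$ has gap $\gamma$ below $b$ whenever
\begin{equation}\label{eq:realgap}
 0\le\gamma\le H(r)-y(r)+\frac Lk\ln r .
\end{equation}

For (a), let $b=1$.
The number $H(r)$ is a Poisson average of values of $V$ on $I$, so $H(r)\ge e^{-2\beta}$.
Fix $\beta$ small and then $r$ small.
Since $L=o(k)$, \eqref{eq:realgap} then allows any fixed $\gamma\in[0,1)$ for large $k$.
Proposition \ref{prop:realize}(a) gives $R_k(S)\ge e-o(1)$.
The matching upper bound is Theorem \ref{thm:factor}(a) with $L=0$.

For (b), let $b=0.99$ and $\beta=1$.
Write $I_j=I_j(1)$ for the modified Bessel functions at $1$.
Then
\[ H(r)=\frac be\Big(I_0+2\sum_{j\ge1}(-r)^jI_j\Big). \]
The identity $2jI_j=I_{j-1}-I_{j+1}$ gives $H'(1)=-\frac be(I_0-I_1)$.
As $I_0>1.266$ and $I_1<0.566$, we get $H'(1)<-0.254$.
Let $\Gamma(r)=H(r)-y(r)+\frac14\ln r$.
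We have $H(1)=y(1)=be^{-2}$ and $y'(1)=0$, so $\Gamma(1)=0$ and $\Gamma'(1)<0$.
Hence $\gamma=\Gamma(r)>0$ for some absolute constant $r<1$.
This $\gamma$ satisfies \eqref{eq:realgap} when $L\le k/4$, and both parts of Proposition \ref{prop:realize} apply.
\end{proof}

\paragraph{(2) The number of bins.}
From $1\le n\psi(\theta\|p\|_\infty/k)$ and \eqref{eq:psi} we get
\[ 1-\sqrt{2(\ln n)/k}~\le~\theta\|p\|_\infty/k~\le~\theta\|p\|_k/k~\le~1 . \]
So $\|p\|_k$ alone locates $T_k$ to a factor $1+o(1)$ when $\ln n=o(k)$.
Exponentially many bins are thus necessary for a constant-factor gap.
They are also enough.

\begin{prop}
Fix $0\le\alpha<1/2$ and $0<\gamma<g(\alpha)$.
There is $C=C(\alpha,\gamma)$ such that the following holds for large $k$.
For every order set $S$ of integers with $L(S)\le\alpha k$, there are $p\sim_Sq$ on at most $e^{Ck}$ bins with $\E_pT_k\ge(1-O(\eps))e^\gamma\,\E_qT_k$.
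\end{prop}
\begin{proof}
Constants in the exponents below may depend on $\alpha$ and $\gamma$.
Choose $\eta>0$ with $\eta<1-2(\alpha+\eta)$ and $g(\alpha+\eta)-\eta-\eta\ln(1/\eta)\ge\gamma$.
Enlarge $S$ to contain $1,\dots,k$, and let $k_0=\lceil(1-\eta)k\rceil$.
The number $L'$ of orders above $k_0$ is at most $(\alpha+\eta)k$.

Take the nodes of \eqref{eq:nodes} for degree $L'$ and $b=1$.
Let $y=\eta$, let $\sigma$ list the numbers $s-k_0$ for $s\in S$ with $s\ge k_0$, and put $w_i=(y/x_i)^{k_0}f_i^\sigma(y)$.
The equations in \eqref{eq:gap} now hold for all $s\in S$ with $s\ge k_0$.
As in the proof of Proposition \ref{prop:gap},
\[ \sum_i|w_i|\psi(x_i)\le\psi(y)\,e^{ky}\,y^{k_0-k}\,e^{-kg(\alpha+\eta)}\le e^{-k\gamma}\psi(y). \]
In particular $\sum_i|w_i|\le1$.

Repeat the proof of Proposition \ref{prop:realize}(a), splitting the orders at $k_0$ instead of $k$.
Since $W=e^{O(k)}$, the first step uses $e^{O(k)}$ entries.
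It leaves $|d_s|\le e^{O(k)}$ for $s<k_0$, and $d_s=0$ for $s\ge k_0$.

In the second step we choose the points $\xi_j$ more carefully.
M\"untz's formula \cite[Chapter 4]{BE} says that the $L^2[0,1]$ distance from $x^j$ to the span of the other powers $x^s$, $s\in S$, is
\[ (2j+1)^{-1/2}\prod_{s\in S\setminus\{j\}}\frac{|s-j|}{s+j+1}. \]
For $j<k_0$ we have $s+j+1\le|s-j|+2k$.
Also $|S|\le2k$, and each value of $|s-j|$ occurs at most twice.
The distance is therefore at least $(2k)^{-1/2}\binom{4k}{2k}^{-2}$.
So on the span of $\{x^s:s\in S\}$ in $C[0,1]$, the coefficient of $x^j$ is a functional of norm $e^{O(k)}$.

It follows that the functional $x^s\mapsto\delta^{-s}d_s$ has norm at most $\delta^{-(1-\eta)k}e^{O(k)}$, with the implied constant independent of $\delta\in(0,1]$.
Fact \ref{fact:dual} supplies points $\xi_j$ and weights $v_j$ with $\sum_j|v_j|$ at most this norm.
The cost \eqref{eq:dust} is then at most $\delta^{\eta k}e^{O(k)}$, which is below $1$ for a small constant $\delta$.
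With this $\delta$, the second step also uses $e^{O(k)}$ entries.
\end{proof}

\end{document}
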